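\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
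\DeclareMathOperator{\sinc}{sinc}

\title{Random Fourier features for general spectral methods:\\ the sharp trade-off between features and iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random features does a spectral method need, and can longer training make up for missing features? We answer both questions for plain random Fourier features of Mat\'ern kernels on Sobolev classes, with smoothness exponent $r>0$ and capacity exponent $b$. Every spectral method, ridge regression included, attains the minimax rate with $n^{1/(2r+b)}$ features. So smoother targets need fewer features, where the known bounds ask for more. This number is necessary unless the number of gradient steps is exponential in a power of $n$. For $r>b/2$ we determine the order of that exponent, all the way down to the limit of $n^{b/(2r+b)}$ features. The results include hard learning problems. We also show that with the exact kernel every spectral method saturates, gradient descent included, so the approximation is polynomially more accurate than the kernel method it replaces. Finally, we obtain the learning curve for stationary random targets in closed form, with exact constants.
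\end{abstract}

\section{Introduction}

Kernel methods come with sharp statistical guarantees, but they work with an $n\times n$ Gram matrix and become too expensive on large samples. Two remedies are often used together. Random feature approximation (RFA) \cite{RR07} replaces the kernel by an average over $M$ sampled features, and a gradient method replaces matrix inversion by $T$ cheap iterations. The cost is then $O(nMT)$, and the basic question is which pairs $(M,T)$ keep the minimax rate.

Under a source condition of order $r$ and a capacity condition of order $b$, that rate is $n^{-2r/(2r+b)}$ for the squared error. It was obtained with random features for ridge regression in \cite{RR17} and for stochastic gradient descent in \cite{CRR18}. Nguyen and M\"ucke \cite{NM23} treated all spectral methods of high enough qualification. For $2r+b>1$ they showed that it suffices to take
\begin{equation}\label{eq:old}
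M\gtrsim\log(n)\cdot\begin{cases}
n^{\frac1{2r+b}}&r<\frac12,\\
n^{\frac{1+b(2r-1)}{2r+b}}&\frac12\le r\le1,\\
n^{\frac{2r}{2r+b}}&r>1.
\end{cases}
\end{equation}
They later covered vector-valued kernels \cite{NM25,NM26}, and in \cite{NM23,NM25} they asked how many features are needed for hard problems, where $2r+b\le1$. For ridge regression the logarithm can be removed when $r=\frac12$ and $b=1$ \cite{LN23}, and Wang \cite{Wan26} extended the first line of \eqref{eq:old} to hard problems under an embedding condition. All of these conditions are sufficient ones, and for very smooth targets \eqref{eq:old} asks for almost $n$ features. The lower bound of \cite{AKM17} for Fourier features concerns approximation of the Gram matrix and does not bound the risk. Sharp risk formulas are known when the eigenfunctions of the feature map concentrate like Gaussian vectors \cite{DLM24}. Under a Gaussian ansatz, more features never hurt an optimally tuned ridge estimator \cite{SKGB24}.

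We study the original construction of \cite{RR07}, independent Fourier frequencies without reweighting, for Mat\'ern kernels in a fixed dimension $d$. The target has Sobolev smoothness $s$, which corresponds to $r=sb/d$. Put $M_+=n^{1/(2r+b)}$ and $M_-=n^{b/(2r+b)}$. We prove four results.
\begin{itemize}
\item For every $r>0$, $M\simeq M_+$ features and polynomially many iterations give the minimax rate. There is no logarithmic factor and no saturation, even for ridge regression.
\item If $M=o(M_+)$, the rate is lost unless $\log T\gtrsim n^{1/(2s+d)}\log(M_+/M)$. For $s>d/2$ this many iterations also suffice, as long as $M\gtrsim M_-$. Below $M_-$ no method works. In particular, for these features the number needed in hard problems is $M_+$, if the number of iterations is to be polynomial.
\item With the exact kernel, no spectral method learns the analytic function $\exp(x^{(1)})$ faster than the rate belonging to $r=\frac12+\frac b{2d}$. With $n^\eps$ random features the same methods reach the squared error $n^{-1+b\eps}$.
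\item For stationary random targets the risk has an explicit asymptotic formula. Over a long range of regularization parameters it depends neither on the method nor on the parameter.
\end{itemize}

The reason behind these results is that $M$ random frequencies resolve a band of only about $M^b$ dimensions, but resolve it to every polynomial order. Frequencies beyond the band can be reached only with exponentially large coefficients. We therefore do not compare the approximate kernel with the exact one, and we regularize far less than such a comparison would allow.

Several ideas come from earlier work. The size of a sketch was used as a regularization parameter in \cite{RCR15}. Emulating polynomials by features with nearby weights goes back at least to \cite{Mha96}. Ming and Yu proved high order approximation by random Fourier features and the accompanying ill-conditioning, in one dimension \cite{MY25} and, with adapted frequency laws, in several \cite{MY26}. Loss of accuracy at the boundary is classical for splines \cite{RiR83,Joh98}, and saturation of kernel ridge regression was proved in \cite{LZL23}. Our dimension count for band-limited functions is of the type introduced by Landau \cite{Lan67}. Other tools are credited where we use them.

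Section 2 describes the estimators. Section 3 lists the assumptions and states the theorems, and Section 4 evaluates them on two examples. All proofs are in the appendix.

{\bf Notation.} For positive sequences, $a_n\lesssim b_n$ means $a_n\le Cb_n$ for some constant $C$, and $a_n\simeq b_n$ means that this holds in both directions. We write $\jp\xi=(1+|\xi|^2)^{1/2}$, $e_\xi(x)=e^{i\xi\cdot x}$ and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The centered ball of radius $J$ in $\R^d$ is $B_J$, and $v_d=|B_1|$. The space $H^s(\cX)$ consists of the restrictions of functions in $H^s(\R^d)$ and carries the quotient norm.

\section{Setup}

The data $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $\rho$ on $\cX\times\R$, where $\cX\subset\R^d$. Its marginal on $\cX$ is $\rho_X$, and its regression function is $g_\rho(x)=\E[y\mid x]$. We write $\|\cdot\|_\rho$ and $\jp{\cdot,\cdot}_\rho$ for the norm and inner product of $L^2(\rho_X)$. The error of an estimator $f$ is $\|g_\rho-f\|_\rho^2$.

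\subsection{Kernel Methods with Random Fourier Features}

Let $p$ be an even probability density on $\R^d$, and draw $\omega_1,\dots,\omega_M$ from $p$, independently of each other and of the data. The kernel and its approximation are
\[
K_\infty(x,x')=\int\cos\big(\xi\cdot(x-x')\big)p(\xi)\,d\xi,\qquad
K_M(x,x')=\frac1M\sum_{j=1}^M\cos\big(\omega_j\cdot(x-x')\big).
\]
This is the setting of \cite{NM23} with the two feature maps $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$. For $M\in\mathbb N\cup\{\infty\}$ let $\cH_M$ be the reproducing kernel Hilbert space of $K_M$ on $\cX$. For finite $M$ it has dimension $2M$, so a gradient step for the empirical risk costs $O(nM)$.

\subsection{Kernel-induced operators and spectral regularization functions}

Let $\cS_M:\cH_M\to L^2(\rho_X)$ be the inclusion, and put $\Sigma_M=\cS_M^*\cS_M$ and $\cL_M=\cS_M\cS_M^*$. With $K_{M,x}=K_M(x,\cdot)$, the empirical counterparts are
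\[
\hS_M^*\mathbf y=\frac1n\sum_{i=1}^ny_iK_{M,x_i},\qquad \hSig_M=\frac1n\sum_{i=1}^nK_{M,x_i}\otimes K_{M,x_i}.
\]
Since $K_M(x,x)=1$, the spectra of $\Sigma_M$, $\cL_M$ and $\hSig_M$ lie in $[0,1]$.

\begin{definition}[Regularization function]
A family of functions $\phi_\lambda:[0,1]\to\R$, indexed by parameters $\lambda\in(0,1]$, with residuals $r_\lambda(t)=1-t\phi_\lambda(t)$, is a regularization function if for some $D<\infty$ and all $t,\lambda$,
\begin{equation}\label{eq:filter}
(t+\lambda)|\phi_\lambda(t)|\le D,\qquad (t+\lambda)\,r_\lambda(t)^2\le D\lambda.
\end{equation}
\end{definition}

This is the usual definition \cite{BM18,NM23} with qualification at least $\frac12$. It covers ridge regression and spectral cut-off. It also covers $T$ steps of gradient descent with $\lambda=1/T$, and $T$ steps of accelerated methods such as the $\nu$-method with $\lambda=1/T^2$ \cite{PR19}. For both kinds of iteration $\log(1/\lambda)\simeq\log T$. The estimator is
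\[
f_\lambda^M=\phi_\lambda(\hSig_M)\hS_M^*\mathbf y,
\]
and $f_\lambda^\infty$ is the corresponding exact kernel method.

\section{Main Results}

\subsection{Assumptions and Main Results}

\begin{assumption}[Data Distribution]\label{ass:data}
The set $\cX$ is compact and convex with nonempty interior. The marginal $\rho_X$ has a density $q$ that is bounded and bounded away from zero on $\cX$. Moreover $\E[y^2\mid x]\le Q^2$ for some $Q>0$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
$K_\infty$ is a Mat\'ern kernel, that is, $p(\xi)=c_p\jp\xi^{-2\tau}$ with $\tau>d/2$. We put $b=d/(2\tau)$.
\end{assumption}

The Laplace kernel is the case $\tau=(d+1)/2$, and other length scales amount to rescaling $\cX$. The space $\cH_\infty$ equals $H^\tau(\cX)$ with an equivalent norm. Hence the eigenvalues of $\Sigma_\infty$ satisfy $\mu_j\simeq j^{-1/b}$ \cite{ET96}, and $b$ is the usual capacity exponent.

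\begin{assumption}[Smoothness]\label{ass:source}
$\|g_\rho\|_{H^s(\cX)}\le R$ for some $s,R>0$. We put $r=s/(2\tau)$.
\end{assumption}

For $r\le\frac12$ this is equivalent, up to the radius, to the source condition $g_\rho=\cL_\infty^rh$ with $\|h\|_\rho\le R$ \cite{SS12}. This range contains all hard problems. For $r\le1$ the source condition implies Assumption \ref{ass:source} by interpolation, because $\cL_\infty$ maps $L^2$ into $H^{2\tau}$. For $r>1$ the same implication holds whenever $\cL_\infty$ maps $H^k(\cX)$ into $H^{k+2\tau}(\cX)$ for all $k$, for instance on an interval with uniform design and integer $\tau$. The minimax rate under Assumption \ref{ass:source} is the classical $n^{-2s/(2s+d)}=n^{-2r/(2r+b)}$ \cite{Sto82}.

Our analysis splits the error into a bias and a variance. We show that, for every regularization function, they are governed by
\begin{equation}\label{eq:AN}
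\cA_\lambda(g)=\min_{f\in\cH_M}\Big\{\|g-f\|_\rho^2+\lambda\|f\|_{\cH_M}^2\Big\}
\quad\text{and}\quad
\cN_M(\lambda)=\tr\big(\cL_M(\cL_M+\lambda I)^{-1}\big),
\end{equation}
respectively. Bounding these two quantities gives the first theorem. Expectations are taken over both the data and the features.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:data}, \ref{ass:kernel} and \ref{ass:source} hold, and let $A,\eps>0$. If $M^{-A}\le\lambda\le1$ and $n\ge M^{b+\eps}$, then
\[
\E\|g_\rho-f_\lambda^M\|_\rho^2\le C\Big(M^{-2r}+\lambda^{2r\wedge1}+\frac{M^b}n\Big),
\]
where $C$ depends only on $\rho_X,\tau,s,R,Q,D,A$ and $\eps$.
\end{theorem}

The variance term does not grow as $\lambda$ decreases, because the number of features does the regularizing. Recall that $M_+=n^{1/(2r+b)}$ and $M_-=n^{b/(2r+b)}$.

\begin{corollary}\label{cor:count}
Under the same assumptions, let $M\simeq M_+$ and $n^{-A}\le\lambda\lesssim n^{-\frac{2r\vee1}{2r+b}}$ for some $A$. Then, for every $r>0$,
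\[
\E\|g_\rho-f_\lambda^M\|_\rho^2\lesssim n^{-\frac{2r}{2r+b}}.
\]
\end{corollary}

This improves \eqref{eq:old} by a power of $n$ for every $r>\frac12$, using a smaller $\lambda$. For $r>1$ the total cost $nMT$ of an accelerated method drops from $n^{1+(2r+1/2)/(2r+b)}\log n$ to $n^{1+(r+1)/(2r+b)}$.

Next we ask whether fewer features can work. Fix $\rho_X$, and let $\mathcal P$ be the set of distributions with this marginal that satisfy Assumptions \ref{ass:data} and \ref{ass:source}. For a sequence of estimators $f_n$ put
\[
\beta_n(t)=\sup_{\rho\in\mathcal P}\PP\Big(\|g_\rho-f_n\|_\rho^2>t\,n^{-\frac{2r}{2r+b}}\Big).
\]
We say that $f_n$ \emph{attains} the minimax rate if $\lim_{t\to\infty}\limsup_n\beta_n(t)=0$. We say that it \emph{misses} the rate if $\beta_n(t)\to1$ for every $t$.

\begin{theorem}[Features versus iterations]\label{thm:trade}
Let Assumptions \ref{ass:data}, \ref{ass:kernel} and \ref{ass:source} hold, let $M=o(M_+)$, and put
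\[
L_n=n^{\frac1{2s+d}}\log\frac{M_+}M.
\]
\begin{itemize}
\item[a)] If $s>d/2$, $M\gtrsim M_-$ and $\log(1/\lambda)\simeq L_n$, then $f_\lambda^M$ attains the minimax rate.
\item[b)] If $\log(1/\lambda)=o(L_n)$, then $f_\lambda^M$ misses the minimax rate. So does every estimator in $\cH_M$ whose norm is at most $e^{o(L_n)}$, uniformly over the features and over samples with $\max_i|y_i|\le Q$.
\item[c)] If $M=o(M_-)$, then every estimator in $\cH_M$ misses the minimax rate.
\end{itemize}
\end{theorem}

There are thus two thresholds. With polynomially many iterations, order $M_+$ features are necessary and sufficient, for every $r>0$. With unlimited iterations the threshold is $M_-$, provided that $s>d/2$, which means $r>b/2$. If $2r+b<1$, then $M_+\gg n\gg M_-$: gradient methods need more features than samples, for a purely computational reason. Part b) is a statement about the size of the coefficients. It does not exclude direct solvers that work with polynomially many digits. For $r\le\frac12$, the count found in \cite{DLM24} under their concentration assumption is $M_-$, with polynomially small $\lambda$. Part b) shows that this count does not transfer to Fourier features.

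Since more features increase the variance, one may ask how the limit $M=\infty$ performs.

\begin{theorem}[The exact kernel saturates]\label{thm:sat}
Let Assumptions \ref{ass:data} and \ref{ass:kernel} hold. Let $g_\rho(x)=\exp(x^{(1)})$, where $x^{(1)}$ is the first coordinate, and let $\operatorname{Var}(y\mid x)\ge\sigma^2>0$. Then for every regularization function and all large $n$,
\[
\inf_{\lambda}\E\|g_\rho-f_\lambda^\infty\|_\rho^2\ge c\,n^{-1+\frac d{2\tau+1+d}}
\]
with some $c>0$. In contrast, for every $\eps\in(0,1]$, the choices $M\simeq n^\eps$ and $\lambda\simeq1/n$ give
\[
\E\|g_\rho-f_\lambda^M\|_\rho^2\lesssim n^{-1+b\eps}.
\]
\end{theorem}

The lower bound is the minimax rate for $s=\tau+\frac12$, and it holds for every nonzero multiple of the target. So for $s>\tau+\frac12$ no spectral method with the exact kernel is minimax optimal on the Sobolev ball, whatever its qualification, while its random feature version is.

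The last theorem gives exact constants. Define the density $\Lambda$ and the bandwidth $W$ by
\begin{equation}\label{eq:W}
\Lambda=\frac{|\cX|}{(2\pi)^d},\qquad W=\Big(\frac{2c_pM}\Lambda\Big)^{\frac1{2\tau}}.
\end{equation}
Thus $W$ is, asymptotically, the radius at which the density of the frequencies $\pm\omega_j$ falls to the Nyquist density $\Lambda$ of $\cX$.

\begin{theorem}[Learning curve]\label{thm:curve}
Let Assumption \ref{ass:kernel} hold, and let $\rho_X$ be uniform on a set $\cX$ as in Assumption \ref{ass:data}. Let $g$ be a real, measurable, centered stationary random field with $\E g(x)g(x')=\int e_\xi(x-x')\varsigma(\xi)\,d\xi$. Suppose that $\varsigma$ is bounded and $|\xi|^{2s+d}\varsigma(\xi)\to c_g>0$ as $|\xi|\to\infty$, where $s=2r\tau>0$. Let $y_i=g(x_i)+\epsilon_i$ with centered noise of variance $\sigma^2$, where $g$, the $x_i$, the $\epsilon_i$ and the features are all independent. If $M\to\infty$ and, for some $A,\eps>0$,
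\[
n\ge M^{b+\eps},\qquad \lambda\ge M^{-A},\qquad \lambda M^{2r\vee1}\log M\to0,
\]
then for every regularization function
\[
\E\|g-f_\lambda^M\|_\rho^2=(1+o(1))\Big[\frac1{1+2r}\cdot\frac{d\,v_d\,c_g}{2s}\,W^{-2s}+\frac1{1-b}\cdot\frac{\sigma^2\Lambda v_dW^d}n\Big].
\]
\end{theorem}

Without the factors $1/(1+2r)$ and $1/(1-b)$, the two terms are the bias and the variance of a frequency cut-off at $W$. The factors account for the sparse frequencies beyond $W$. In this sense the random features are themselves a spectral method of infinite qualification.

All constants depend on the dimension, which is fixed. Our upper bounds hold in expectation or in probability, and we do not prove exponential tails. We leave open whether Theorem \ref{thm:trade} a) holds for $s\le d/2$.

\section{Numerical Illustration}

The numbers in this section are evaluations of the theorems, not simulations. Take $\cX=[0,1]$ with uniform design. For the Mat\'ern-$3/2$ kernel we have $\tau=2$ and $b=\frac14$, which gives the following orders.
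\begin{center}
\begin{tabular}{c|c|c|l|c|c}
$s$&$r$&minimax rate&earlier sufficient $M$&$M_+$&$M_-$\\\hline
$1$&$1/4$&$n^{-2/3}$&$n^{4/3}\log n$ \cite{Wan26}&$n^{4/3}$&$n^{1/3}$\\
$2$&$1/2$&$n^{-4/5}$&$n^{4/5}\log n$ \cite{RR17}&$n^{4/5}$&$n^{1/5}$\\
$4$&$1$&$n^{-8/9}$&$n^{5/9}\log n$ \cite{RR17}&$n^{4/9}$&$n^{1/9}$\\
$8$&$2$&$n^{-16/17}$&$n^{16/17}\log n$ \cite{NM23}&$n^{4/17}$&$n^{1/17}$
\end{tabular}
\end{center}
The first row is a hard problem. There, gradient descent with $M=n$ features attains the minimax rate only when $\log T$ reaches the order $n^{1/3}\log n$. In the last two rows the earlier bounds cover only the smaller source class. On the Sobolev ball the exact kernel cannot do better than $n^{-5/6}$.

For the Laplace kernel $e^{-|x-x'|}$ we have $\tau=1$, $c_p=1/\pi$ and $W=2\sqrt M$. Let the target be the Ornstein--Uhlenbeck process with this covariance, so that $s=\frac12$ and $c_g=1/\pi$. Theorem \ref{thm:curve} gives the asymptotic risk
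\[
\frac2{3\pi\sqrt M}+\frac{4\sigma^2\sqrt M}{\pi n}.
\]
It is smallest at $M=n/(6\sigma^2)$, where it equals about $1.04\,\sigma/\sqrt n$.

\begin{thebibliography}{BEHW89}
\small
\bibitem[AKM+17]{AKM17} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem[BG73]{BG73} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem[BM18]{BM18} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem[CRR18]{CRR18} L. Carratino, A. Rudi and L. Rosasco. Learning with SGD and random features. \emph{NeurIPS}, 2018.
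\bibitem[DLM24]{DLM24} L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem[ET96]{ET96} D. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem[Joh98]{Joh98} M. Johnson. A bound on the approximation order of surface splines. \emph{Constr. Approx.} 14, 1998.
\bibitem[Lan67]{Lan67} H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.
\bibitem[LC20]{LC20} J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. \emph{JMLR} 21, 2020.
\bibitem[LN23]{LN23} S. Lanthaler and N. Nelsen. Error bounds for learning with vector-valued random features. \emph{NeurIPS}, 2023.
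\bibitem[LP17]{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[LZL23]{LZL23} Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023.
\bibitem[Mha96]{Mha96} H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem[MY25]{MY25} P. Ming and H. Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371.
\bibitem[MY26]{MY26} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
\bibitem[NM23]{NM23} M. Nguyen and N. M\"ucke. Random feature approximation for general spectral methods. arXiv:2308.15434.
\bibitem[NM25]{NM25} M. Nguyen and N. M\"ucke. Random feature approximation for general spectral methods (extended version). arXiv:2506.16283.
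\bibitem[NM26]{NM26} M. Nguyen and N. M\"ucke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971.
\bibitem[PP25]{PP25} L. Pastur and A. Pushnitski. Sums of projections with random coefficients. arXiv:2509.21539.
\bibitem[PR19]{PR19} N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. \emph{NeurIPS}, 2019.
\bibitem[RCR15]{RCR15} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. \emph{NeurIPS}, 2015.
\bibitem[RR83]{RiR83} J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11, 1983.
\bibitem[RR07]{RR07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[RR17]{RR17} A. Rudi and L. Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
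\bibitem[Sav98]{Sav98} G. Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152, 1998.
\bibitem[SKGB24]{SKGB24} J. Simon, D. Karkada, N. Ghosh and M. Belkin. More is better: when infinite overparameterization is optimal and overfitting is obligatory. \emph{ICLR}, 2024.
\bibitem[SS12]{SS12} I. Steinwart and C. Scovel. Mercer's theorem on general domains. \emph{Constr. Approx.} 35, 2012.
\bibitem[Sto82]{Sto82} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem[SU97]{SU97} K. Seip and A. Ulanovskii. The Beurling--Malliavin density of a random sequence. \emph{Proc. Amer. Math. Soc.} 125, 1997.
\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Wan26]{Wan26} C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.
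\bibitem[WR05]{WR05} H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. \emph{Numer. Math.} 101, 2005.
\end{thebibliography}

\appendix
\section{Appendix}

Appendix I derives the theorems. It uses deterministic estimates from Appendix II and probabilistic estimates from Appendix III.

We write $G_\lambda=G+\lambda I$ for an operator $G$, and $\bar g=(g(x_i))_{i\le n}$ for a function $g$. We drop the index $M$ from $\cH_M$ and from the operators. Constants $c,C>0$ may change from line to line. They depend on the fixed parameters but never on $n$, $M$ or $\lambda$. Put $\Delta=\max_{x\in\cX}|x|$, and note that $W^d\simeq M^b$ and $W^{-2s}\simeq M^{-2r}$.

Spaces are complexified when convenient. The set $\Omega=\{\pm\omega_j:j\le M\}$ almost surely has $2M$ elements, and
\begin{equation}\label{eq:coef}
\cL=\frac1{2M}\sum_{\omega\in\Omega}e_\omega\otimes e_\omega,\qquad
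\Big\|\sum_{\omega\in\Omega}c_\omega e_\omega\Big\|_\cH^2=2M\sum_\omega|c_\omega|^2\ge\Big(\sum_\omega|c_\omega|\Big)^2.
\end{equation}
Let $N_J=\#\{\omega\in\Omega:|\omega|>J\}$, so that $\E N_J\le CMJ^{d-2\tau}$ for all $J>0$. We often use Taylor's estimate
\begin{equation}\label{eq:taylor}
\Big|e^{it}-\sum_{j<k}\frac{(it)^j}{j!}\Big|\le\Big(\frac{e|t|}k\Big)^k,\qquad t\in\R.
\end{equation}

\subsection{Appendix I}

Let
\[
\kappa_\lambda=\sup_{x\in\cX}\|\Sigma_\lambda^{-1/2}K_{M,x}\|_\cH^2=\sup_{x\in\cX}\sup_{0\ne f\in\cH}\frac{|f(x)|^2}{\|f\|_\rho^2+\lambda\|f\|_\cH^2},\qquad \ell=\log\frac e\lambda.
\]
For parameters $\eps_0,C_1>0$ and $\delta\in(0,\frac12]$ we work on the events
\begin{align*}
E_1&=\Big\{\kappa_\lambda\le C_1\ell^d\big(W^{1+\eps_0}+\ell\big)^d\Big\},\\
E_2&=\Big\{\big\|\Sigma_\lambda^{-1/2}(\hSig-\Sigma)\Sigma_\lambda^{-1/2}\big\|\le\delta\Big\}.
\end{align*}
Their probabilities are bounded in Propositions \ref{prop:lev} and \ref{prop:bern}.

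We begin with the bias. For $u\in L^2(\rho_X)$ put $F_u(\xi)=\jp{u,e_\xi}_\rho$. This is the Fourier transform of the compactly supported function $uq\one_\cX$. Hence $\|F_u\|_{H^m(\R^d)}\le C_m\|u\|_\rho$ for every $m$, and $\jp{g,u}_\rho=(2\pi)^{-d}\int\hat g\,\overline{F_u}$ for $g\in L^2(\R^d)$. Since $\cA_\lambda(g)=\lambda\jp{g,\cL_\lambda^{-1}g}_\rho$, duality gives
\begin{equation}\label{eq:dual}
\cA_\lambda(g)=\sup\Big\{|\jp{g,u}_\rho|^2:\ \|u\|_\rho^2+\frac1{2M\lambda}\sum_{\omega\in\Omega}|F_u(\omega)|^2\le1\Big\}.
\end{equation}

\begin{proposition}\label{prop:bias1}
For every $m\in\mathbb N$ and $g\in L^2(\R^d)$,
\[
\E\cA_\lambda(g)\le C_m\int|\hat g(\xi)|^2\min\Big\{1,\Big(\frac{\jp\xi}W\Big)^m+\lambda\jp\xi^{2\tau}\Big\}d\xi.
\]
In particular,
\begin{equation}\label{eq:bias1}
\E\cA_\lambda(g)\le C\big(M^{-2r}+\lambda^{2r\wedge1}\big)\|g\|_{H^s(\cX)}^2,\qquad
\E\cA_\lambda(e_\xi)\le C_m\Big(\Big(\frac{\jp\xi}W\Big)^m+\lambda\jp\xi^{2\tau}\Big).
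\end{equation}
\end{proposition}

\begin{proof}
Partition $\R^d$ into unit cubes $U$, and put $\nu_U=M\inf_Up$. Then $\nu_U\simeq(W/\jp\xi)^{2\tau}$ for $\xi\in U$. For $u$ admissible in \eqref{eq:dual} let
\[
a_U=\|F_u\|_{H^{m+d}(U)}^2+\frac1{M\lambda}\sum_{j:\,\omega_j\in U}|F_u(\omega_j)|^2,\qquad\text{so that}\quad\sum_Ua_U\le C.
\]
Let $k_0$ be as in Proposition \ref{prop:samp}. If $\nu_U\ge k_0^{2d}$, let $k$ be the largest multiple of $k_0$ with $k^d\le\nu_U^{1/2}$, and divide $U$ into $k^d$ equal subcubes. Call $U$ good if each subcube contains at least $\nu_U/(2k^d)$ of the $\omega_j$. By Chernoff's bound this fails with probability at most $\nu_U^{1/2}\exp(-\nu_U^{1/2}/8)\le C\nu_U^{-m/d}$. Cubes with $\nu_U<k_0^{2d}$ are not called good.

A good cube contains $\lceil\nu_U/(2k^d)\rceil$ disjoint sets of frequencies, each with one point in every subcube. Averaging Proposition \ref{prop:samp} over these sets gives
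\[
\|F_u\|_{L^2(U)}^2\le Z_Ua_U,\qquad Z_U=\min\big\{1,\ C\nu_U^{-m/d}+CM\lambda/\nu_U\big\}.
\]
On all other cubes the inequality holds with $Z_U=1$. The variables $Z_U$ do not depend on $u$. So the Cauchy--Schwarz inequality and \eqref{eq:dual} give $\cA_\lambda(g)\le C\sum_UZ_U\|\hat g\|_{L^2(U)}^2$. For every cube,
\[
\E Z_U\le C\min\{1,\nu_U^{-m/d}+M\lambda/\nu_U\}.
\]
Since $2\tau>d$, the first claim follows.

For $m\ge2s$ the minimum in the integral is at most $\jp\xi^{2s}(W^{-2s}+\lambda^{2r\wedge1})$, which gives the first bound in \eqref{eq:bias1}. For the second take $g=\chi e_\xi$, where $\chi\in C_c^\infty(\R^d)$ equals one on $\cX$, and use $\jp{\xi+\zeta}\le2\jp\xi\jp\zeta$.
\end{proof}

With exponentially small $\lambda$, frequencies in a small ball resolve a much larger one.

\begin{proposition}\label{prop:bias2}
There are $c_0,C_0>0$ with the following property. If $k\in\mathbb N$ and $J$ satisfy
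\[
1\le J\le c_0k,\qquad MJ^{d-2\tau}\ge C_0k^d,\qquad 2M\lambda\le(e\Delta J/k)^{2k},
\]
then with probability at least $1-2e^{-k}$ we have $\cA_\lambda(g)\le Ck^{-2s}\|g\|_{H^s(\cX)}^2$ for all $g\in H^s(\cX)$.
\end{proposition}

\begin{proof}
Take $C_0$ from Proposition \ref{prop:net} and work on the event described there. Let $u$ be admissible in \eqref{eq:dual}, and put $\gamma=(e\Delta J/k)^k$. Then $|F_u(\omega_j)|\le\sqrt{2M\lambda}\le\gamma$ for all $j$. By \eqref{eq:taylor}, the Taylor polynomial $P$ of $F_u$ of degree $k-1$ satisfies $|F_u(\xi)-P(\xi)|\le(e\Delta|\xi|/k)^k$. Hence $|P|\le2\gamma$ at all $\omega_j\in B_J$, and therefore on at least half of the volume of $B_J$.

The Remez inequality of \cite{BG73} states that $\sup_B|P|\le(4d|B|/|G|)^k\sup_G|P|$ for a convex body $B$, a measurable set $G\subset B$ and a polynomial of degree at most $k$. Chebyshev's inequality on lines through the origin gives $\sup_{B_V}|P|\le(2V/J)^k\sup_{B_J}|P|$ for $V\ge J$. Both extend to complex $P$ by considering $\operatorname{Re}(e^{i\vartheta}P)$. With $c_0=(16de^2\Delta)^{-1}$ and $V=c_0k$ we get
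\[
\sup_{B_V}|F_u|\le2\gamma\Big(\frac{16dV}J\Big)^k+\Big(\frac{e\Delta V}k\Big)^k\le3e^{-k}.
\]
Extend $g$ to $\R^d$ and split $\int\hat g\,\overline{F_u}$ at $|\xi|=V$. This gives
\[
|\jp{g,u}_\rho|\le C\big(V^{d/2}e^{-k}+V^{-s}\big)\|g\|_{H^s(\cX)}\le Ck^{-s}\|g\|_{H^s(\cX)}.\qedhere
\]
\end{proof}

We turn to the variance.

\begin{proposition}\label{prop:dim}
Let $\cV_0\subset L^2(\rho_X)$ be a finite-dimensional space with $\dist(e_\xi,\cV_0)\le\gamma$ for all $|\xi|\le J$. Put $\cV=\cV_0+\operatorname{span}\{e_\omega:\omega\in\Omega,\ |\omega|>J\}$. Then
\[
\dist(f,\cV)\le\gamma\|f\|_\cH\quad\text{for }f\in\cH,\qquad \cN_M(\lambda)\le\dim\cV_0+N_J+\gamma^2/\lambda.
\]
For every $k\in\mathbb N$ there is such a space with $\dim\cV_0\le k^d$ and $\gamma=(e\Delta J/k)^k$.
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:coef}. Let $P$ be the orthogonal projection onto $\cV$. Since $\cL\cL_\lambda^{-1}\preceq I$ and $\cL\cL_\lambda^{-1}\preceq\cL/\lambda$, we have
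\[
\cN_M(\lambda)\le\tr P+\lambda^{-1}\tr\big((I-P)\cL\big)\le\dim\cV+\gamma^2/\lambda.
\]
For the last claim take the polynomials of degree less than $k$ and use \eqref{eq:taylor}.
\end{proof}

The next proposition links an arbitrary spectral method to the quantities \eqref{eq:AN}. Write $g$ for the regression function. Let $f^*$ be the minimizer in $\cA_\lambda(g)$, and put
\[
u=g-f^*,\qquad\tilde f=\phi_\lambda(\hSig)\hS^*\bar g,\qquad
\cD=\tr\big(\Sigma\hSig\phi_\lambda(\hSig)^2\big),\qquad\widehat\cN(\mu)=\tr\big(\hSig\hSig_\mu^{-1}\big).
\]
If the noise variance equals $\sigma^2$, then averaging over the noise alone gives
\begin{equation}\label{eq:bv}
\E_{\rm noise}\|g-f_\lambda^M\|_\rho^2=\|g-\tilde f\|_\rho^2+\frac{\sigma^2}n\cD.
\end{equation}
If $\sigma^2$ is only an upper or a lower bound for the noise variance, the corresponding inequality holds. From \eqref{eq:filter} we also have, for every sample,
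\begin{equation}\label{eq:crude}
\|f_\lambda^M\|_\rho^2\le\|f_\lambda^M\|_\cH^2\le\frac{D^2}{\lambda n}\sum_{i=1}^ny_i^2.
\end{equation}

\begin{proposition}\label{prop:comp}
Condition on the features and on $g$.
\begin{itemize}
\item[a)] $\E\big[\one_{E_2}\|g-\tilde f-u\|_\rho^2\big]\le C\big(\lambda\|f^*\|_\cH^2+\frac{\kappa_\lambda}n\|u\|_\rho^2\big)$.
\item[b)] On $E_2$ we have $|\cD-\widehat\cN(\lambda)|\le C\delta\widehat\cN(\lambda)+C\big[\widehat\cN(\lambda)\big(\widehat\cN(\lambda)-\widehat\cN(2\lambda)\big)\big]^{1/2}$. In particular $\cD\le C\widehat\cN(\lambda)$.
\item[c)] For $\mu\ge\lambda$,
\[
\frac{\cN_M(\mu)-\PP(E_2^c)/\mu}{1+\delta}\le\E\big[\one_{E_2}\widehat\cN(\mu)\big]\le\frac{\cN_M(\mu)}{1-\delta}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
On $E_2$ we have $(1-\delta)\Sigma_\mu\preceq\hSig_\mu\preceq(1+\delta)\Sigma_\mu$ for all $\mu\ge\lambda$.

a) Inserting $\bar g=\bar f^*+\bar u$ gives $g-\tilde f-u=r_\lambda(\hSig)f^*-\phi_\lambda(\hSig)\hS^*\bar u$. On $E_2$, by $\Sigma_\lambda\preceq2\hSig_\lambda$ and \eqref{eq:filter},
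\[
\|r_\lambda(\hSig)f^*\|_\rho^2\le2D\lambda\|f^*\|_\cH^2,\qquad
\|\phi_\lambda(\hSig)\hS^*\bar u\|_\rho\le2D\|\Sigma_\lambda^{-1/2}\hS^*\bar u\|_\cH.
\]
The vector $\hS^*\bar u$ is an average of $n$ independent copies of $u(x)K_{M,x}$, whose mean is $\cS^*u=\lambda f^*$. Hence $\E\|\Sigma_\lambda^{-1/2}\hS^*\bar u\|_\cH^2\le\lambda\|f^*\|_\cH^2+\kappa_\lambda\|u\|_\rho^2/n$.

b) Let $t_j$ be the eigenvalues of $\hSig$, and put $w_j=t_j/(t_j+\lambda)$ and $z_j=t_j\phi_\lambda(t_j)$. By \eqref{eq:filter}, $|z_j|\le Dw_j$ and $(1-z_j)^2\le D(1-w_j)$. Since $\pm(\Sigma-\hSig)\preceq2\delta\hSig_\lambda$ on $E_2$,
\[
\Big|\cD-\sum_jz_j^2\Big|\le2\delta\sum_j(t_j+\lambda)t_j\phi_\lambda(t_j)^2\le2\delta D^2\widehat\cN(\lambda).
\]
Treating $w_j\le\frac12$ and $w_j>\frac12$ separately shows that $|z_j^2-w_j|\le Cw_j\sqrt{1-w_j}$. Now apply the Cauchy--Schwarz inequality together with
\[
w_j(1-w_j)\le2\Big(\frac{t_j}{t_j+\lambda}-\frac{t_j}{t_j+2\lambda}\Big).
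\]

c) The variable $Y=\tr(\hSig\Sigma_\mu^{-1})$ lies in $[0,1/\mu]$ and has mean $\cN_M(\mu)$. On $E_2$ we have $Y/(1+\delta)\le\widehat\cN(\mu)\le Y/(1-\delta)$.
\end{proof}

Under Assumption \ref{ass:data}, combining \eqref{eq:bv} with Proposition \ref{prop:comp} gives
\begin{equation}\label{eq:master}
\E\big[\one_{E_2}\|g_\rho-f_\lambda^M\|_\rho^2\,\big|\,\Omega\big]\le C\Big(1+\frac{\kappa_\lambda}n\Big)\cA_\lambda(g_\rho)+C\,\frac{\cN_M(\lambda)}n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:count}]
Take $\eps_0=\eps/4$ and $\delta=\frac12M^{-\eps/8}$. Since $\ell\le1+A\log M$, on $E_1$ we have $\kappa_\lambda\le CM^{b+\eps/2}\le CnM^{-\eps/2}$. By Propositions \ref{prop:lev} and \ref{prop:bern} we can choose $C_1$ so that $E=E_1\cap E_2$ satisfies
\begin{equation}\label{eq:bad}
\PP(E^c)\le CM^{-A-2r-1}.
\end{equation}
The event $E$ depends only on the features and the inputs. So by \eqref{eq:crude} its complement contributes at most $C\PP(E^c)/\lambda\le CM^{-2r-1}$ to the risk.

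On $E$ we use \eqref{eq:master}. The bias is bounded by \eqref{eq:bias1}. Proposition \ref{prop:dim} with $J=W$ and $k=\lceil e^2\Delta W+\ell\rceil$ gives $\E\cN_M(\lambda)\le CM^b$. This proves the theorem. The corollary follows with $\eps=r$, since $n\simeq M^{2r+b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
Put $k_n=n^{1/(2s+d)}$. Then $M_-=k_n^d$, $M_+=k_n^{2\tau}$, and the minimax rate is $k_n^{-2s}=k_n^d/n$. For constants $a,a'>0$ define $J$ by $MJ^{d-2\tau}=ak_n^d$, and let $k=\lceil a'k_n\rceil$. Then $(k_n/J)^{2\tau-d}=aM_+/M\to\infty$. Therefore $J=o(k)$, $\log n=o(L_n)$ and
\begin{equation}\label{eq:Ln}
\Big(\frac{e\Delta J}k\Big)^k=\exp\Big(-\Big(\frac{a'}{2\tau-d}+o(1)\Big)L_n\Big).
\end{equation}

a) Choose $a$ with $aM_-\le M$, so that $J\ge1$. For small $a'$, \eqref{eq:Ln} shows that Proposition \ref{prop:bias2} applies. Hence $\cA_\lambda(g_\rho)\le Ck_n^{-2s}$ on an event $E_3$ that depends only on the features, with $\PP(E_3)\to1$. For large $a'$, \eqref{eq:Ln} and Proposition \ref{prop:dim} give $\E\cN_M(\lambda)\le Ck_n^d$.

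Next, $\ell\lesssim k_n\log n$ and $W\lesssim k_n$. So on $E_1$ we have $\kappa_\lambda\le Ck_n^{2d+d\eps_0}\log^{2d}n$. Since $n=k_n^{2s+d}$ and $2s>d$, this is at most $n^{1-c}$ for small $\eps_0$ and large $n$. With $\delta=\frac12$, Propositions \ref{prop:lev} and \ref{prop:bern} give $\PP(E_1\cap E_2)\to1$. By \eqref{eq:master}, the expected error on $E_1\cap E_2\cap E_3$ is at most $Ck_n^{-2s}$, uniformly over $\mathcal P$. Markov's inequality finishes the proof.

b), c) By \eqref{eq:crude}, the first claim of b) follows from the second. Fix $a>0$ and let $a'=a^{1/d}$. In case b) let $\cV$ be the space of Proposition \ref{prop:dim} for these $k$ and $J$. In case c) let $\cV=\cH$. In both cases $\cV$ depends only on the features, and $\E\dim\cV\le C_2ak_n^d$ for large $n$, with $C_2$ independent of $a$. Moreover the estimator satisfies $\dist(f_n,\cV)=o(k_n^{-s})$ whenever $\max_i|y_i|\le Q$. In case b) this follows from \eqref{eq:Ln}.

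Fix $\gamma\in(0,1)$ and let $m=\lceil C_2ak_n^d/\gamma\rceil$. Take translates $\psi_1,\dots,\psi_m$ of a fixed smooth bump scaled to width $cm^{-1/d}$, with disjoint supports in $\cX$. Then $\|\psi_i\|_\rho^2\simeq1/m$. For $\vartheta\in\{\pm1\}^m$ put
\[
g_\vartheta=c_1m^{-s/d}\sum_i\vartheta_i\psi_i.
\]
We have $\|\sum_i\vartheta_i\psi_i\|_{H^j}\le Cm^{j/d}$ for integers $j$, and hence for $j=s$ by interpolation. So for a small constant $c_1$, $\|g_\vartheta\|_{H^s}\le R$ and $|g_\vartheta|\le Q/2$. The model $y=g_\vartheta(x)\pm Q/2$ with a fair sign then belongs to $\mathcal P$.

Let $P$ project onto $\cV$. The $\psi_i$ are orthogonal, so $\sum_i\|P\psi_i\|_\rho^2\le C\dim\cV/m$. Averaging over $\vartheta$, we find a fixed $\vartheta$ with $\E\|Pg_\vartheta\|_\rho^2\le C\gamma\|g_\vartheta\|_\rho^2$. With probability at least $1-2C\gamma$ we therefore have
\[
\dist(g_\vartheta,\cV)^2\ge\tfrac12\|g_\vartheta\|_\rho^2\ge c\,(\gamma/a)^{2s/d}k_n^{-2s},
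\]
where $c$ and $C$ do not depend on $a$ or $\gamma$. Finally $\|g_\vartheta-f_n\|_\rho\ge\dist(g_\vartheta,\cV)-\dist(f_n,\cV)$. Given $t$, choose first $\gamma$ and then $a$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
The target $g=g_\rho$ lies in every $H^s(\cX)$. So the upper bound follows from Theorem \ref{thm:upper} with $r\ge1/(2\eps)$.

In the rest of the proof all operators belong to $K_\infty$. Put
\[
r_*=\frac12+\frac1{4\tau},\qquad\lambda_*=n^{-\frac1{2r_*+b}},\qquad\mu=\frac{\log^2n}n=o(\lambda_*).
\]
The claimed lower bound has order $\lambda_*^{2r_*}=\lambda_*^{-b}/n$. By Proposition \ref{prop:bern}, with probability at least $\frac12$ we have $\frac12\Sigma_\mu\preceq\hSig_\mu\preceq\frac32\Sigma_\mu$. On this event we bound one of the two terms in \eqref{eq:bv} from below.
\begin{itemize}
\item CASE ($\lambda\le\lambda_*$): Let $(t_j,v_j)$ be the eigenpairs of $\hSig$ in decreasing order, so that $\cD=\sum_jt_j\phi_\lambda(t_j)^2\jp{v_j,\Sigma v_j}_\cH$. If $t_j\ge4D\lambda_*$, then $|r_\lambda(t_j)|\le\frac12$ and, for large $n$, $\jp{v_j,\Sigma v_j}_\cH\ge\frac23t_j-\frac13\mu\ge\frac12t_j$. Each such index contributes at least $\frac18$ to $\cD$. The min-max principle gives $t_j\ge(\mu_j-\mu)/2$, so there are at least $c\lambda_*^{-b}$ such indices. Hence $\cD\ge c\lambda_*^{-b}$.
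\item CASE ($\lambda>\lambda_*$): Put $B=\lambda_*^{r_*-1}$. By \eqref{eq:filter} and Proposition \ref{prop:exp} b), the function $\tilde f=\hSig\phi_\lambda(\hSig)g$ satisfies
\[
\|\Sigma_\mu^{-1/2}\tilde f\|_\cH\le C\|\hSig^{1/2}\phi_\lambda(\hSig)g\|_\cH\le C\|\hSig_\lambda^{-1/2}g\|_\cH\le C\|\Sigma_{\lambda_*}^{-1/2}g\|_\cH\le CB.
\]
So $h=\cS\Sigma_\mu^{-1}\tilde f$ has $\|h\|_\rho\le CB$, and $\cS\tilde f=\cL h+\mu h$. Proposition \ref{prop:exp} a) now gives
\[
\|g-\tilde f\|_\rho\ge cB^{-\frac{2\tau+1}{2\tau-1}}-C\mu B=(c-C\mu/\lambda_*)\lambda_*^{r_*}.
\]
\end{itemize}
Both bounds are uniform in $\lambda$, which proves the claim.
\end{proof}

For the learning curve we need to know which fraction of each frequency is captured.

\begin{proposition}\label{prop:nyq}
Let $\rho_X$ be uniform, $M\to\infty$ and $M^{-A}\le\lambda=o(1/M)$. Put
\[
\theta_M(\eta)=1-\E\cA_\lambda(e_{W\eta}),\qquad\theta(\eta)=\min\{1,|\eta|^{-2\tau}\}.
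\]
Then $\theta_M\to\theta$ in $L^1(\R^d)$, and $\E\cN_M(\lambda)=(1+o(1))\Lambda v_dW^d/(1-b)$.
\end{proposition}

\begin{proof}
Plancherel's identity reads
\begin{equation}\label{eq:planch}
\Lambda\int|\jp{v,e_\xi}_\rho|^2d\xi=\|v\|_\rho^2.
\end{equation}
Since $1-\cA_\lambda(e_\xi)=\jp{e_\xi,\cL\cL_\lambda^{-1}e_\xi}_\rho\ge0$, it gives $\E\cN_M(\lambda)=\Lambda W^d\int\theta_M$. By \eqref{eq:W} we have $\E N_W\le\Lambda W^d\int_{|\eta|>1}\theta$. Proposition \ref{prop:dim} with $J=W$ and the space of Proposition \ref{prop:landau} therefore yields
\begin{equation}\label{eq:limsup}
\limsup_M\int\theta_M\le\int\theta=\frac{v_d}{1-b}.
\end{equation}

Now fix $\eta\ne0$ and $V,\gamma>0$. Let $Z_M=(\Omega-W\eta)\cap B_V$. Multiplication by $e_{W\eta}$ is unitary and $2M\lambda\to0$. So for large $M$, by \eqref{eq:coef},
\[
\cA_\lambda(e_{W\eta})\le\min_{(c_z)}\Big\{\Big\|e_0-\sum_{z\in Z_M}c_ze_z\Big\|_\rho^2+\gamma\sum_{z\in Z_M}|c_z|^2\Big\}\le1.
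\]
For large $M$, each pair $\pm\omega_j$ contributes at most one point to $Z_M$, independently and with density $2p(W\eta+\cdot)$. Moreover $2Mp(W\eta+z)\to\Lambda|\eta|^{-2\tau}$ uniformly on $B_V$. Hence $Z_M$ converges in total variation to a Poisson process on $B_V$ with this intensity. Take expectations and let $M\to\infty$, then $\gamma\to0$, then $V\to\infty$. Proposition \ref{prop:poisson} gives $\liminf_M\theta_M(\eta)\ge\theta(\eta)$.

By dominated convergence $\int(\theta-\theta_M)^+\to0$. Since $|\theta-\theta_M|=2(\theta-\theta_M)^++\theta_M-\theta$, both claims follow from \eqref{eq:limsup}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Write the bracket in the theorem as $\mathsf B+\sigma^2\mathsf N/n$. The covariance operator of $g$ in $L^2(\rho_X)$ is $\int\varsigma(\xi)\,e_\xi\otimes e_\xi\,d\xi$. Hence
\[
W^{2s}\E\cA_\lambda(g)=\int W^{2s+d}\varsigma(W\eta)\big(1-\theta_M(\eta)\big)d\eta.
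\]
Fix $a\in(0,1)$ and an integer $m>2s$. We have $\varsigma(\xi)\le C\jp\xi^{-2s-d}$. So by \eqref{eq:bias1}, for large $M$ the region $|\eta|\le a$ contributes at most
\[
Ca^{m-2s}+C\lambda W^{2(s\vee\tau)}\log W=Ca^{m-2s}+o(1).
\]
On $|\eta|>a$ the weight $W^{2s+d}\varsigma(W\eta)$ is at most $C|\eta|^{-2s-d}$ and tends to $c_g|\eta|^{-2s-d}$. By Proposition \ref{prop:nyq}, the contribution of this region tends to
\[
c_g\int_{|\eta|>1}|\eta|^{-2s-d}\big(1-|\eta|^{-2\tau}\big)d\eta=\frac{d\,v_d\,c_g}{2s(1+2r)}.
\]
Letting $a\to0$ gives $\E\cA_\lambda(g)=(1+o(1))\mathsf B$. The same holds with $\lambda/2$ in place of $\lambda$.

Using $f^*$ as a competitor in $\cA_{\lambda/2}(g)$ shows that $\lambda\|f^*\|_\cH^2\le2(\cA_\lambda(g)-\cA_{\lambda/2}(g))$. Therefore
\[
\E\lambda\|f^*\|_\cH^2=o(\mathsf B),\qquad\E\|u\|_\rho^2=(1+o(1))\mathsf B.
\]
Take $\delta$ and $E$ as in the proof of Theorem \ref{thm:upper}. The event $E$ is independent of $g$ and of the noise, and $\|u\|_\rho\le\|g\|_\rho$. By \eqref{eq:crude} and \eqref{eq:bad}, $E^c$ contributes $o(\mathsf B)$ both to the risk and to $\E\|u\|_\rho^2$. On $E$ we have $\kappa_\lambda/n\le CM^{-\eps/2}$. So Proposition \ref{prop:comp} a) and the triangle inequality give $\E[\one_E\|g-\tilde f\|_\rho^2]=(1+o(1))\mathsf B$.

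For $\mu\in\{\lambda,2\lambda\}$, Propositions \ref{prop:comp} c) and \ref{prop:nyq}, together with \eqref{eq:bad} and $\cN_M(\mu)\le1/\lambda$, give $\E[\one_E\widehat\cN(\mu)]=(1+o(1))\mathsf N$. By Proposition \ref{prop:comp} b) and the Cauchy--Schwarz inequality, $\E[\one_E\cD]=(1+o(1))\mathsf N$. The theorem follows from \eqref{eq:bv}.
\end{proof}

\subsection{Appendix II}

The first estimate is a simple sampling inequality, in the spirit of \cite{WR05}.

\begin{proposition}\label{prop:samp}
For $m\in\mathbb N$ there are $k_0\in\mathbb N$ and $C$ such that the following holds. Divide a unit cube $U$ into $k^d$ equal subcubes, where $k$ is a multiple of $k_0$, and let $Z$ contain one point from each. Then for smooth $F$,
\[
\|F\|_{L^2(U)}^2\le Ck^{-d}\sum_{z\in Z}|F(z)|^2+Ck^{-2m}\|F\|_{H^{m+d}(U)}^2.
\]
\end{proposition}

\begin{proof}
For polynomials $P$ of degree less than $m$, equivalence of norms gives $\sup_U|\nabla|P|^2|\le C\int_U|P|^2$. So for large $k_0$, every Riemann sum of $|P|^2$ with mesh $1/k_0$ is at least half of the integral. Group the subcubes into blocks $G$ of side $k_0/k$. By scaling, $\int_G|P|^2\le2k^{-d}\sum_{z\in Z\cap G}|P(z)|^2$. Apply this to a Taylor polynomial of $F$ on $G$. By Sobolev embedding it differs from $F$ on $G$ by at most $Ck^{-m}\|F\|_{H^{m+d}(U)}$. Summing over the blocks proves the claim.
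\end{proof}

\begin{proposition}\label{prop:landau}
For every $\eps>0$ there is $c>0$ such that, for large $W$, some space $\cV_0\subset L^2(\rho_X)$ of dimension at most $(\Lambda v_d+\eps)W^d$ satisfies $\dist(e_\xi,\cV_0)\le e^{-cW}$ for all $|\xi|\le W$.
\end{proposition}

\begin{proof}
Let $\gamma>0$. Cover $\cX$ by $N$ disjoint cubes of side $a$ with $Na^d\le|\cX|+\gamma$, and put $a'=(1+\gamma)a$. Let $\cV_0$ be spanned by the products of the indicator of one cube with one $e_\zeta$, where $\zeta\in(2\pi/a')\mathbb Z^d$ and $|\zeta|\le(1+\gamma\sqrt d)W$. For small $\gamma$ and large $W$, counting lattice points gives the stated dimension.

It remains to approximate $e_\xi$ on one cube, which we may center at the origin. Put $k=\lfloor\gamma^2aW/(2e)\rfloor$. Let $\chi_1$ be the indicator of $[-a'/2,a'/2]$, convolved $k$ times with the uniform density on $[-\gamma a/(2k),\gamma a/(2k)]$, and let $\chi=\chi_1^{\otimes d}$. Then $\chi_1=1$ on $[-a/2,a/2]$, and its translates by nonzero multiples of $a'$ vanish there. So the $a'$-periodization of $\chi e_\xi$ equals $e_\xi$ on the cube. With $\sinc t=\sin(t)/t$, its Fourier coefficient at $\zeta$ is
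\[
\prod_{i=1}^d\sinc\frac{a'(\xi_i-\zeta_i)}2\cdot\prod_{i=1}^d\Big(\sinc\frac{\gamma a(\xi_i-\zeta_i)}{2k}\Big)^k.
\]
By Parseval's identity, the squares of the first product sum to one over $\zeta$. If $|\zeta|>(1+\gamma\sqrt d)W$, then $|\xi_i-\zeta_i|>\gamma W$ for some $i$, and the second product has modulus at most $e^{-k}$. Dropping these terms gives an $L^2$ error of at most $Ce^{-k}$.
\end{proof}

The next proposition shows that $\exp(x^{(1)})$ has source exponent $r_*=\frac12+\frac1{4\tau}$. Part a) uses translation invariance in the manner of a Pohozaev identity. Part b) adapts the variational argument of \cite{Sav98}.

\begin{proposition}\label{prop:exp}
Let $g(x)=\exp(x^{(1)})$, and let all operators belong to $K_\infty$.
\begin{itemize}
\item[a)] For every real $h\in L^2(\rho_X)$, $\ \|g-\cL h\|_\rho\ge c\,(1+\|h\|_\rho)^{-\frac{2\tau+1}{2\tau-1}}$.
\item[b)] For $0<\lambda\le4^{-\tau}$, $\ \|\Sigma_\lambda^{-1/2}g\|_\cH\le C\lambda^{r_*-1}$.
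\end{itemize}
\end{proposition}

\begin{proof}
a) We may assume $\|g-\cL h\|_\rho\le\|g\|_\rho/2$. Then $\jp{h,\cL h}_\rho\ge\|\cL h\|_\rho^2\ge\|g\|_\rho^2/4$. Put $\nu=hq\one_\cX$ and $F=\int K_\infty(\cdot,x)\nu(x)\,dx$ on $\R^d$. Then $F=\cL h$ on $\cX$ and $\hat F=(2\pi)^dp\hat\nu$. So $\|F\|_{H^{2\tau}}\le C\|h\|_\rho$, where $2\tau>1$. Since $p|\hat\nu|^2$ is even,
\[
\int\nu\,\partial_1F\,dx=\int i\xi_1\,p\,|\hat\nu|^2d\xi=0.
\]
Together with $\partial_1g=g$, this gives
\[
\jp{h,\cL h}_\rho=\int_\cX\nu\,(1-\partial_1)(F-g)\,dx\le C\|h\|_\rho\|F-g\|_{H^1(\cX)}.
\]
Interpolating between $L^2(\cX)$ and $H^{2\tau}(\cX)$, we obtain
\[
c\le(1+\|h\|_\rho)^{1+\frac1{2\tau}}\,\|g-\cL h\|_\rho^{1-\frac1{2\tau}},
\]
which is the claim.

b) The map sending $K_{\infty,x}$ to the function $\xi\mapsto e^{-i\xi\cdot x}$ extends to an isometry $\Gamma:\cH\to L^2(p\,d\xi)$. Under it, $\cS^*h$ goes to the Fourier transform of $hq\one_\cX$. Let $\psi$ be a smooth probability density supported in $\cX$. For $0<t\le\frac12$, convexity of $\cX$ lets us define $T_tK_{\infty,x}=\int K_{\infty,(1-t)x+tz}\,\psi(z)\,dz$. Then
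\[
(\Gamma T_tf)(\xi)=(\Gamma f)\big((1-t)\xi\big)\hat\psi(t\xi).
\]
Since $p(\xi/(1-t))=(1+O(t))p(\xi)$ uniformly in $\xi$, the map $T_t$ extends to a bounded operator on $\cH$. With $G=\Gamma g$ we also get $\int|G((1-t)\xi)|^2p(\xi)\,d\xi\le\|g\|_\cH^2+Ct$.

The adjoint is given by $(T_t^*g)(x)=\int g((1-t)x+tz)\psi(z)\,dz$. As $g$ is smooth, $\|T_t^*g-g\|_\cH\le Ct$, and so $\jp{T_tg,g}_\cH\ge\|g\|_\cH^2-Ct$. Expanding the square gives
\begin{equation}\label{eq:sav}
\|T_tg-g\|_\cH^2+\int\big|G((1-t)\xi)\big|^2\big(1-|\hat\psi(t\xi)|^2\big)p(\xi)\,d\xi\le Ct.
\end{equation}
We have $\sup_{|\zeta|\ge1}|\hat\psi(\zeta)|<1$. So \eqref{eq:sav} yields $\int_{|\xi|\ge1/t}|G|^2p\le Ct$ for all $t\le\frac12$. Summing over dyadic shells gives $\int_{B_V}|G|^2d\xi\le CV^{2\tau-1}$ for $V\ge1$. By the rapid decay of $\hat\psi$, it follows that $\int|\Gamma T_tg|^2d\xi\le Ct^{1-2\tau}$.

Thus $\Gamma T_tg$ is the Fourier transform of an $L^2$ function. That function is real and supported in $\cX$, because it is a distributional limit of real measures on $\cX$. Hence $T_tg=\cS^*h$ with $\|h\|_\rho\le Ct^{1/2-\tau}$. Using \eqref{eq:sav} once more,
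\[
\|\Sigma_\lambda^{-1/2}g\|_\cH\le\|h\|_\rho+\lambda^{-1/2}\|g-T_tg\|_\cH\le C\big(t^{1/2-\tau}+\lambda^{-1/2}t^{1/2}\big).
\]
Now take $t=\lambda^{1/(2\tau)}$.
\end{proof}

\subsection{Appendix III}

The trivial bound $\kappa_\lambda\le1/\lambda$ is too weak for the small parameters that we use. The next proposition replaces it by a bound that is polynomial in $\log(1/\lambda)$.

\begin{proposition}\label{prop:lev}
For all $\eps_0,A'>0$ there are $C_1$ and $C$ such that $\PP(E_1^c)\le CM^{-A'}$ for all $M$ and all $\lambda\in(0,1]$.
\end{proposition}

\begin{proof}
We may assume that $M$ is large. Put $J=W^{1+\eps_0}$ and $\Omega'=\{\omega\in\Omega:|\omega|>J\}$. Fix an integer $m\ge(A'+1)/\eps_0$. Let $D_0$ be a constant, which will be chosen large depending on $m$.

\emph{The high frequencies are sparse.} We have $\E N_J\le CJ^dM^{-\eps_0}$. By Chernoff's bound, $N_J\le J^d$ except with probability $e^{-cJ^d}$. Given $\omega_j\in\Omega'$, the ball of radius $D_0$ around it does not contain $-\omega_j$. Each other pair $\pm\omega_i$ puts at most one point of $\Omega'$ into this ball, with probability at most $CJ^{-2\tau}\le CM^{-1-\eps_0}$. So, except with probability $CM^{1-m\eps_0}\le CM^{-A'}$, every point of $\Omega'$ has fewer than $m$ others within distance $D_0$. Greedy coloring then splits $\Omega'$ into $m$ sets $Z_1,\dots,Z_m$, each of them $D_0$-separated. We show that these two properties imply $E_1$.

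\emph{Reduction to a corner.} A convex body satisfies a uniform cone condition. So for each $x\in\cX$ there is a matrix $G_x$ with $x+G_x[0,1]^d\subset\cX$ and $\|G_x\|,\|G_x^{-1}\|\le C$. The substitution $z\mapsto x+G_xz$ keeps the moduli of the coefficients of $f=\sum c_\omega e_\omega$. It changes lengths of frequencies, and distances between them, by bounded factors. We may therefore assume that $x=0$ and $[0,1]^d\subset\cX$, that the $Z_l$ are $cD_0$-separated, and that all other frequencies have length at most $CJ$. Write $\check h(\omega)=\int he_\omega\,dz$. By \eqref{eq:coef}, for every $h$ supported in $[0,1]^d$,
\begin{equation}\label{eq:rep}
|f(0)|\le C\|h\|_{L^2}\|f\|_\rho+\max_{\omega\in\Omega}|1-\check h(\omega)|\,\|f\|_\cH.
\end{equation}
We build $h$ from $m+1$ pieces supported in $[0,a]^d$, where $a=1/(m+1)$.

\emph{Pieces for the high frequencies.} Fix $\psi\in C_c^\infty((0,a)^d)$ with $\int\psi=1$. If $D_0$ is large, the matrix $(\check\psi(z-z'))_{z,z'\in Z_l}$ has unit diagonal and absolute off-diagonal row sums at most $\frac12$. So there are coefficients with $|\alpha_z|\le2$ such that $h_l=\psi\sum_{z\in Z_l}\alpha_ze_{-z}$ has $\check h_l=1$ on $Z_l$. By separation $\|\check h_l\|_\infty\le C$. Also $\|\check h_l\|_{L^2}^2\le\|\check h_l\|_\infty\|\check h_l\|_{L^1}\le CJ^d$.

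\emph{The piece for the low frequencies.} Let $k=\lceil\ell\rceil$ and $a_0=\min\{a,c_2k/J\}$ with a small constant $c_2$. Let $h_0$ represent evaluation at $0$ in $L^2([0,a_0]^d)$, on the polynomials of degree less than $k$ in each variable. Expansion in Legendre polynomials gives $\|h_0\|_{L^2}^2=(k^2/a_0)^d\le Ck^d(k+J)^d$, and hence $\|h_0\|_{L^1}\le k^d$. By \eqref{eq:taylor},
\[
|1-\check h_0(\omega)|\le k^de^{-k}\le C\sqrt\lambda\qquad\text{for }|\omega|\le CJ.
\]

\emph{The product.} Put $\Pi=\prod_{l=1}^m(1-\check h_l)$, and define $h$ by $1-\check h=(1-\check h_0)\Pi$. Then $h$ is a signed sum of convolutions of at most $m+1$ pieces, so it is supported in $[0,1]^d$. The function $\Pi$ is bounded by a constant and vanishes on $\Omega'$. Hence $|1-\check h|\le C\sqrt\lambda$ on all of $\Omega$. Finally $\check h=\check h_0\Pi+(1-\Pi)$ and $|1-\Pi|\le C\sum_{l\ge1}|\check h_l|$. So $\|h\|_{L^2}^2\le Ck^d(k+J)^d$, and \eqref{eq:rep} gives the claim.
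\end{proof}

\begin{proposition}\label{prop:bern}
For finite $M$ we have $\PP(E_2^c\mid\Omega)\le4M\exp(-n\delta^2/(4\kappa_\lambda))$. For $M=\infty$, $\lambda=\log^2(n)/n$ and $\delta=\frac12$, we have $\PP(E_2)\ge\frac12$ for large $n$.
\end{proposition}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tro12}. For independent centered symmetric $N\times N$ matrices with $\|X_i\|\le B$ and $\|\sum_i\E X_i^2\|\le v$, it gives
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge\delta\Big)\le2N\exp\Big(-\frac{\delta^2/2}{v+B\delta/3}\Big).
\]
Apply it to $X_i=(z_i\otimes z_i-\Sigma\Sigma_\lambda^{-1})/n$ with $z_i=\Sigma_\lambda^{-1/2}K_{M,x_i}$. Here $N=2M$, and we can take $B=v=\kappa_\lambda/n$.

For $M=\infty$ we use the dimension-free version \cite{LC20}, also stated in \cite[Appendix III]{NM23}. For a kernel bounded by one it says that, with probability at least $\frac12$, the norm in $E_2$ is at most
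\[
\frac{4\beta}{3n\lambda}+\sqrt{\frac{2\beta}{n\lambda}},\qquad\beta=\log\frac{8(\cN_\infty(\lambda)+1)}{\|\Sigma\|}.
\]
Since $\cN_\infty(\lambda)\le1/\lambda$, we have $\beta\le C\log n$, and the bound tends to zero.
\end{proof}

\begin{proposition}\label{prop:net}
There is $C_0$ such that, if $J\ge1$, $k\in\mathbb N$ and $MJ^{d-2\tau}\ge C_0k^d$, the following holds with probability at least $1-2e^{-k}$. For every complex polynomial $P$ of degree less than $k$ and every $\gamma>0$, if $|P(\omega_j)|\le\gamma$ for all $\omega_j\in B_J$, then $|P|\le\gamma$ on at least half of the volume of $B_J$.
\end{proposition}

\begin{proof}
We have $p\ge cJ^{-2\tau}$ on $B_J$. So $p$ is a mixture that gives weight $cJ^{d-2\tau}$ to the uniform law on $B_J$. If $C_0$ is large, Chernoff's bound shows that at least $cC_0k^d/2$ frequencies come from this component, with probability at least $1-e^{-k}$.

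The sets $\{|P|^2-\gamma^2>0\}$ are positivity sets of a real vector space of dimension at most $(2k)^d$. Their VC dimension is therefore at most $V=(2k)^d$. The $\eps$-net theorem \cite{BEHW89} states that $C(V+\log(1/\beta))$ independent points hit every set of probability greater than $\frac12$ in such a class, with probability at least $1-\beta$. Take $\beta=e^{-k}$ and $C_0$ large.
\end{proof}

The last estimate concerns exponentials with Poisson frequencies. On an interval, completeness of random exponentials is studied through the Beurling--Malliavin theorem \cite{SU97,PP25}. We need a bound on a projection in any dimension, and we include a direct proof.

\begin{proposition}\label{prop:poisson}
Let $\rho_X$ be uniform, and let $Z$ be a Poisson process on $\R^d$ of constant intensity $\Lambda a$. The projection $P$ onto the closed span of $\{e_z:z\in Z\}$ in $L^2(\rho_X)$ satisfies $\E\|Pe_0\|_\rho^2\ge\min\{1,a\}$.
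\end{proposition}

\begin{proof}
The event $\{P=I\}$ is invariant under translations of $Z$. By ergodicity it has probability zero or one, so we may assume that $P\ne I$ almost surely.

Give each point an independent uniform label in $(0,a)$. This yields a Poisson process on $\R^d\times(0,a)$ of intensity $\Lambda$, whose labels are almost surely distinct. Let $P_t$ project onto the closed span of those $e_z$ with label less than $t$. Let $v_{\xi,t}$ be $(I-P_t)e_\xi$ normalized to length one, or zero if this vector vanishes.

Since $P_t\ne I$, some $u\ne0$ is orthogonal to its range. The function $F_u$ is real analytic and not identically zero, so $v_{\xi,t}\ne0$ for almost every $\xi$. By stationarity, $v_{0,t}\ne0$ almost surely.

As $(z,t)$ runs over the labeled points, the nonzero vectors $v_{z,t}$ are orthonormal and lie in the range of $P$. Adding a point with label $t$ does not change $P_t$. So Bessel's inequality and the Mecke formula \cite[Theorem 4.1]{LP17} give
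\[
\E\|Pe_0\|_\rho^2\ge\E\sum_{(z,t)}|\jp{e_0,v_{z,t}}_\rho|^2=\Lambda\int_0^a\!\!\int\E|\jp{e_0,v_{\xi,t}}_\rho|^2\,d\xi\,dt.
\]
Multiplication by $e_{-\xi}$ is unitary and translates the process. Hence the integrand equals $\E|\jp{e_{-\xi},v_{0,t}}_\rho|^2$. By \eqref{eq:planch}, the right-hand side is $\int_0^a\E\|v_{0,t}\|_\rho^2\,dt=a$.
\end{proof}

\end{document}
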